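# Optimal Finite-Atom Dynamic Programming for the Distributional Successor Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional successor measure (DSM) is the law of a policy's random discounted occupancy measure. Dynamic programming is known to converge to it in a two-level Wasserstein metric when the iterates are unrestricted distributions over distributions. This paper extends that theorem to δ-models with $m$ atoms per state, and determines the additional error up to constants, uniformly in $m$ and in the horizon $H$. On a $d$-dimensional state space, the error is of order $(\log m)^{-1/d}$ until $\log m$ reaches $H$. After an intermediate regime governed by $d+1$, it is of order $\sqrt v\,e^{-\sqrt{2v/d}}$, where $v=(\log m)/H$. A deterministic projected iteration attains this error at all states, with no horizon factor from repeated projection. Once $\log m\ge H$, the matching lower bound holds in every environment with a bounded transition density.

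## 1. Introduction

Distributional reinforcement learning predicts the law of an agent's return. Wiltzer et al. (2024a) showed that the return laws of all deterministic state rewards can be read off one reward-free object, the distributional successor measure. Their convergence theorem states that the associated Bellman operator is a $\gamma$-contraction in a Wasserstein metric $\overline W$ on distributions over distributions. Exact dynamic programming therefore converges on compact state spaces.

Exact iterates cannot be stored. Wiltzer et al. work instead with *δ-models*, which hold $m$ state distributions at each state, and their theorem does not cover this representation. Later finite-particle guarantees concern finite-dimensional returns and a maximum mean discrepancy (Wiltzer et al., 2024b), so they reach the DSM only on finite state spaces. On a $d$-dimensional space, contraction and generic entropy bounds give an error of order $H(\log m)^{-1/d}$, where $H$ is the horizon.

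This paper proves the convergence theorem for δ-models with the optimal error. We construct a projection for which one-step dynamic programming satisfies

$$\overline W(\daleth_k,\daleth^\pi)\le\gamma^k\,\overline W(\daleth_0,\daleth^\pi)+C\,\Phi(m,\gamma)$$

as soon as $m$ exceeds a polynomial in $H$. A multi-step version needs no condition on $m$. The first term is exactly the original guarantee. The explicit function $\Phi$ removes the factor $H$ from the generic bound and decays faster than every power of $\log m$. We prove that no choice of $m$ atoms improves on it by more than a constant in the worst case.

## 2. Background

We write $\mathscr P(E)$ for the Borel probability measures on $E$, and $\theta(f)=\int f\,d\theta$. Balls $B(y,s)$ are closed. An $s$-*net* of a set is a finite subset of the ambient space whose balls of radius $s$ cover that set.

### 2.1 Distributional Successor Measure

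Let $(\mathcal X,\rho)$ be a compact metric space of diameter at most one. A policy $\pi$ induces a Markov kernel $p^\pi$ and a trajectory $(X_t)_{t\ge0}$. Any Markov kernel arises in this way from an MDP with one action. Throughout,

$$\gamma\in[\tfrac12,1),\qquad H=\frac1{\log(1/\gamma)},\qquad a_t=(1-\gamma)\gamma^t .$$

In particular, $H>1.44$ and $\gamma/(1-\gamma)\le H\le 1/(1-\gamma)\le 2H$.

The random occupancy measure from $X_0=x$ is $M^\pi(x)=\sum_ta_t\delta_{X_t}$. Its law is the DSM $\daleth^\pi(x)$, and its mean is the successor measure $\Psi^\pi(x)$. Integrating a reward against $M^\pi(x)$ gives $1-\gamma$ times the return.

The Bellman operator $\mathcal T^\pi$ acts on Borel maps $\daleth:\mathcal X\to\mathscr P(\mathscr P(\mathcal X))$. Its powers are

$$((\mathcal T^\pi)^j\daleth)(x)=\mathrm{Law}\Big(\sum_{t<j}a_t\delta_{X_t}+\gamma^j\theta\Big),\tag{1}$$

where $X_0=x$ and, given the trajectory, $\theta\sim\daleth(X_j)$.

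Let $w$ be the 1-Wasserstein metric with base metric $\rho$, and let $W$ be the 1-Wasserstein metric with base metric $w$. A bar denotes a supremum over states. Wiltzer et al. (2024a, Section 3.2) prove that $\mathcal T^\pi\daleth^\pi=\daleth^\pi$ and that $\mathcal T^\pi$ is a $\gamma$-contraction in $\overline W$. Hence

$$\overline W((\mathcal T^\pi)^k\daleth_0,\daleth^\pi)\le\gamma^k\,\overline W(\daleth_0,\daleth^\pi).\tag{2}$$

### 2.2 δ-models

An *$m$-atom model* is a distribution $\frac1m\sum_{i=1}^m\delta_{\theta_i}$ with $\theta_i\in\mathscr P(\mathcal X)$. A δ-model assigns one to each state. The atoms may be arbitrary state distributions.

Fix a real number $d>0$. We always assume the first condition below. The second is needed only for lower bounds.

- **(A1)** For $0<s\le1$, the space $\mathcal X$ has an $s$-net of size at most $As^{-d}$.
- **(A2)** For all $x,y\in\mathcal X$ and $s>0$, we have $p^\pi(B(y,s)\mid x)\le Ks^d$.

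The cube $[0,1]^d$ with the supremum metric satisfies (A1), and any bounded transition density on it satisfies (A2).

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $A$ and $d$, and on $K$ when (A2) is used. They do not depend on $m$ or $\gamma$.

## 3. Dynamic Programming with δ-models

### 3.1 The Error Rate

The rate is most easily given in parametric form.

**Definition 3.1.** For $u\ge1$, set

$$I(u)=\frac d2u^2+\int_0^u\min(t,\log H)\,dt+u\log u,\qquad \varphi(u)=H^{-1/d}u^{1-1/d}e^{-u}.$$

Let $u_m$ be the least $u\ge1$ with $HI(u)\ge\log m$, and define

$$\Phi(m,\gamma)=\begin{cases}(1+\log m)^{-1/d},&\log m<H,\\ \varphi(u_m),&\log m\ge H.\end{cases}$$

With $v=(\log m)/H$, Appendix B.6 derives the following closed forms. Definition 3.1 also covers the transition between the last two rows.

| Range | Order of $\Phi(m,\gamma)$ |
|---|---|
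| $v<1$ | $(1+\log m)^{-1/d}$ |
| $1\le v\le\frac{d+1}2\log^2H$ | $H^{-1/d}\,v^{\frac12-\frac1{2d(d+1)}}\,e^{-\sqrt{2v/(d+1)}}$ |
| $v\ge\max(1,\log^4H)$ | $\sqrt v\,e^{-\sqrt{2v/d}}$ |

Informally, accuracy $\varphi(u)$ requires describing the first $Hu$ visits of a trajectory. Each visit has $d$ spatial coordinates and a discount weight. The weight acts as one more coordinate until the precision is fine enough to separate consecutive time steps. This explains why $d+1$ appears in the second row and $d$ in the third.

### 3.2 Convergence and Optimality

We can now state the main result. All proofs are in Appendix B.

**Theorem 3.2 (Optimal dynamic programming).** *Let $m\ge1$ and $\gamma\in[\frac12,1)$.*

*(i) Let $\ell\ge1$ be an integer with $m\ge(2(1-\gamma^\ell))^{-(2d+5)}$. There is a Borel map $\Pi$ from $\mathscr P(\mathscr P(\mathcal X))$ to a finite set of $m$-atom models with the following property. For every kernel $p^\pi$ and every $\daleth_0$, the iterates*
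$$\daleth_{k+1}(x)=\Pi\big[((\mathcal T^\pi)^\ell\daleth_k)(x)\big]$$
*satisfy, for all $k$,*
$$\overline W(\daleth_k,\daleth^\pi)\le\gamma^{k\ell}\,\overline W(\daleth_0,\daleth^\pi)+C\,\Phi(m,\gamma).$$

*(ii) Suppose $p^\pi$ satisfies (A2). For every state $x$ and every $\nu\in\mathscr P(\mathscr P(\mathcal X))$ with at most $m$ support points,*
$$W(\nu,\daleth^\pi(x))\ge c\,\varphi(u_m).$$
*Here $\varphi(u_m)=\Phi(m,\gamma)$ if $\log m\ge H$, and $\varphi(u_m)\asymp H^{-1/d}$ otherwise.*

*(iii) Suppose some kernel on $\mathcal X$ satisfies (A2). Then there are a kernel $p^\pi$ and a state $x$ such that $W(\nu,\daleth^\pi(x))\ge c\,\Phi(m,\gamma)$ for every such $\nu$.*

For one-step updates, the condition in (i) holds whenever $m\ge H^{2d+5}$. It holds for every $m$ when $\gamma^\ell\le\frac12$. Part (i) requires no continuity or mixing of the kernel. The lower bounds allow unequal weights and apply to any training method.

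Bounding each projection error separately and summing with (2) would cost a factor $1/(1-\gamma^\ell)$. We avoid this by approximating the Lipschitz test functions only once, at the end of the iteration. The approximating functions, together with all their Bellman pullbacks, form a class that $m$ atoms can match far more accurately than $\Phi$. Only this smaller discrepancy accumulates.

In mixing environments, the optimal error can be identified at each state for every $m$. Let $\alpha_k=\sup_{x,y,S}|(p^\pi)^k(S\mid x)-(p^\pi)^k(S\mid y)|$.

**Corollary 3.3 (Mixing environments).** *Suppose $d>2$, (A2) holds, and $\tau=\sum_{k\ge0}\alpha_k<\infty$. With constants that also depend on $\tau$, for all $x$, $m$ and $\gamma$,*
$$\inf_{m\text{-atom }\nu}W(\nu,\daleth^\pi(x))\asymp\varphi(u_m),\qquad W(\delta_{\Psi^\pi(x)},\daleth^\pi(x))\asymp H^{-1/d}.$$

In these environments, $e^H$ atoms improve on a single atom at the ordinary successor measure by only a constant factor in $W$.

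## 4. Learning and Using δ-models

### 4.1 Sampled Backups

The projection in Theorem 3.2 is an exhaustive search, and we make no efficiency claim for it. If a bound in expectation at each state suffices, a simulator achieves the same error.

Represent $p^\pi(\cdot\mid x)$ as the law of $\mathrm{sim}(x,U)$, with $U$ uniform on $[0,1]$ and $\mathrm{sim}$ measurable. Using independent uniform variables $U_i^k$, set

$$\theta_i^0(x)=\delta_x,\qquad\theta_i^{k+1}(x)=(1-\gamma)\delta_x+\gamma\,\theta_i^k(\mathrm{sim}(x,U_i^k)).$$

This is the randomized backup of Wiltzer et al. (2024b), modified so that atom $i$ always bootstraps from atom $i$.

**Proposition 4.1.** *For all $m$, $k$ and $x$,*
$$\mathbb E\,W\Big(\frac1m\sum_i\delta_{\theta_i^k(x)},\daleth^\pi(x)\Big)\le\gamma^k+C\,\Phi(m,\gamma).$$

### 4.2 Zero-Shot Evaluation

The metric $W$ controls all Lipschitz functions of the occupancy measure, including those that involve many rewards jointly. Evaluating one reward at a time requires less. Define

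$$Z(\nu,\nu')=\sup_{r,f}\int f(\theta(r))\,(\nu-\nu')(d\theta),$$

where $r:\mathcal X\to\mathbb R$ and $f:\mathbb R\to\mathbb R$ are 1-Lipschitz. This is the largest 1-Wasserstein error in a normalized return distribution over such rewards. It is the hierarchical metric of Catalano and Lavenant (2024), and $Z\le W$. One iteration can be optimal for both metrics.

**Proposition 4.2.** *Let $\mathcal X=[0,1]^d$ with $d\ge3$, and let $\gamma^\ell\le\frac12$. The projection in Theorem 3.2(i) can be chosen so that, in addition,*
$$\overline Z(\daleth_k,\daleth^\pi)\le\gamma^{k\ell}+Cm^{-1/d}.$$
*For each $m$, there are a kernel and a state at which every $m$-atom model has $Z$-error at least $cm^{-1/d}$.*

## 5. Related Work

The DSM, δ-models, their multi-step targets and the bound (2) are due to Wiltzer et al. (2024a). The closest subsequent result is that of Wiltzer et al. (2024b), who analyze particle dynamic programming for finite-dimensional returns in energy distances. Their bounds grow with the return dimension and include a horizon factor from repeated projection. Lee and Kosorok (2024) prove contraction for returns in separable Banach spaces, with qualitative finite-dimensional approximation results. More recent work treats sliced divergences (Debes and Tuytelaars, 2026) and categorical temporal-difference learning (Kaya and Hashemi, 2026). We are not aware of an earlier sharp finite-atom guarantee for the DSM on continuous spaces.

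Catalano and Lavenant (2024) show that empirical measures can converge in $W$ more slowly than any power of the sample size, and introduce $Z$ as a remedy. The sampling estimate in the proof of Proposition 4.2 follows their approach. Entropy bounds for the whole Wasserstein space appear in Bolley et al. (2007).

Several classical ideas enter our proofs. These are multiscale transport estimates (Dudley, 1969; Boissard and Le Gouic, 2014), the allocation of precision across coordinates in functional quantization (Luschgy and Pagès, 2002), the link between small balls and quantization (Dereich et al., 2003), and the Lipschitz extension formula of McShane (1934). Using a test class that is stable under backups is related to Bellman closedness (Rowland et al., 2019).

## 6. Conclusion

We have extended the convergence theorem for the DSM to finitely many atoms, with an error that is optimal in both the number of atoms and the horizon. The iterates approach a ball of optimal radius, although we do not show that they converge to a fixed point. Efficient deterministic projections, and guarantees for gradient-based training of δ-models, are not addressed here.

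## A. Algorithm

Every DSM is supported on the compact set

$$\mathcal O=\Big\{\sum_ta_t\delta_{x_t}:x_0,x_1,\ldots\in\mathcal X\Big\}\subset\mathscr P(\mathcal X).$$

Put $h=1/(1-\gamma^\ell)$. Let $\mathcal N\subset\mathscr P(\mathcal X)$ be an $\varepsilon$-net of $\mathcal O$ with $\varepsilon\le1$, to be chosen in Lemma B.3. The projection is built in three steps.

1. Let $\mathcal F$ consist of the functions
$$F(\theta)=\min_{z\in\mathcal N}\{v_z+w(\theta,z)\},\qquad v_z\in\varepsilon\mathbb Z\cap[0,2].$$
These are 1-Lipschitz, and $|\mathcal F|\le(3/\varepsilon)^{|\mathcal N|}$.

2. Let $\mathcal G$ consist of the functions
$$\theta\mapsto F((1-b)\mu+b\theta),\qquad F\in\mathcal F,\quad b\in[0,1],\quad\mu\in\mathscr P(\mathcal X).$$
Each is $b$-Lipschitz, so its oscillation is at most $b$.

3. Set $\zeta=(\varepsilon/h)^2$. List all $m$-atom models with atoms in a fixed $(\zeta/2)$-net of $\mathscr P(\mathcal X)$. Let $\Pi\nu$ be the first model $\hat\nu$ in the list for which
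$$\sup_{G\in\mathcal G}|\hat\nu(G)-\nu(G)|\le\zeta.\tag{3}$$

Appendix B.2 shows that such a model always exists. For fixed $\hat\nu$, condition (3) defines a closed set of $\nu$, so $\Pi$ is Borel.

## B. Proofs

For a parameter $u\ge1$, we use the notation

$$n=\lceil Hu\rceil,\quad s_0=n^{-1/d},\quad g_t=\frac{a_t}{a_n}=e^{(n-t)/H},\quad\psi_t=\log\frac{n\,g_t^d}{1+H/g_t}\qquad(0\le t\le n).$$

We have $H\le n\le2Hu$, and

$$a_nns_0\asymp\varphi(u),\qquad\sum_{t>n}a_t\le a_nn.\tag{4}$$

Moreover, $\psi_t=\log u+d\log g_t+\min(\log g_t,\log H)+O(1)$. The function $y\mapsto dy+\min(y,\log H)$ is increasing and is $O(n)$ on $[0,n/H]$. Comparing its Riemann sum with its integral gives

$$\sum_{t=1}^n\psi_t=HI(u)+O(n),\qquad\psi_0=O(n).\tag{5}$$

Finally, for $b\ge0$,

$$I(u+b)\ge I(u)+\tfrac12db(u+b),\tag{6}$$

and $\varphi(u+b)\asymp\varphi(u)$ whenever $b$ is bounded by a constant.

### B.1 Covering the Occupancy Measures

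**Lemma B.1.** *For $0<s\le1$, the space $\mathscr P(\mathcal X)$ has an $s$-net of size at most $\exp(Cs^{-d})$.*

*Proof.* Fix $2^{-j}$-nets $Y_j$ of $\mathcal X$ as in (A1), with $Y_0$ a single point. Let $J$ be the least integer with $2^{1-J}\le s$. We process a probability measure in stages $j=J,\ldots,1$. The mass entering stage $j$ will be at most $4^{j-J}$.

At stage $j$, move this mass to $Y_j$. Round the mass at each point down to a multiple of $4^{j-J-1}/|Y_j|$, and leave the rounded amount in place. The remainder has mass at most $4^{j-J-1}$ and passes to the next stage. Move the final remainder to $Y_0$.

The transport cost is at most $\sum_{j=0}^J4^{j-J}2^{-j}\le s$. Stage $j$ places at most $4|Y_j|$ units on $|Y_j|$ points, so it has at most $2^{5|Y_j|}$ outcomes. These outcomes determine the final measure, and $\sum_{j\le J}|Y_j|\lesssim s^{-d}$. ∎

**Lemma B.2.** *For $u\ge1$, the set $\mathcal O$ has a $C\varphi(u)$-net of size at most $\exp(HI(u)+CHu)$.*

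*Proof.* Put $k_t=\lfloor g_t\rfloor\ge1$, and write an element of $\mathcal O$ as

$$a_n\sum_{t=0}^nk_t\delta_{x_t}+R.$$

The measure $R$ is nonnegative. Its mass does not depend on the trajectory, and is at most $3a_nn$ by (4). By Lemma B.1, we can replace $R$ by one of $e^{Cn}$ measures of the same mass, at cost at most $3a_nns_0$.

Move each $x_t$, for $t\le n$, to a fixed $(s_0/k_t)$-net of size at most $Ank_t^d$. Each move costs at most $a_ns_0$. The total cost is at most $5a_nns_0\lesssim\varphi(u)$.

It remains to count the results of these moves. Let $n_k$ be the number of times with $k_t=k$. Only the multiset of the corresponding $n_k$ locations matters. With $b_k=1+H/k$, the number of such multisets is at most

$$\frac{(Ank^d+n_k)^{n_k}}{n_k!}\le e^{b_k}\Big(\frac{Cnk^d}{b_k}\Big)^{n_k},$$

where we used $b_k^{n_k}/n_k!\le e^{b_k}$. We also have

$$\sum_{k:n_k>0}b_k\le n+1+H(1+\log g_0)\le4n,\qquad\frac{nk_t^d}{b_{k_t}}\le e^{\psi_t}.$$

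The logarithm of the total count is thus at most $\sum_{t=0}^n\psi_t+Cn$. Apply (5). ∎

**Lemma B.3.** *Fix a constant $C_0\ge1$, and let $1\le h\le2\min(H,m^{1/(2d+5)})$. There is $\varepsilon\lesssim\Phi(m,\gamma)$ such that either $\varepsilon\ge1$, or $\mathcal O$ has an $\varepsilon$-net $\mathcal N$ with*
$$C_0\,|\mathcal N|\,(h/\varepsilon)^{2d+4}\le m.\tag{7}$$
*The implicit constant may depend on $C_0$.*

*Proof.* Take the net of Lemma B.2 at a parameter $u\ge1$, with $\varepsilon=C\varphi(u)$. Since $\log(h/\varepsilon)\le CHu$, the logarithm of the left side of (7) is at most $HI(u)+C'Hu$. Fix a constant $b\ge\max(2C'/d,\sqrt{2/d})$.

Suppose first that $u_m\ge b+1$. Then $\log m=HI(u_m)\ge H$. Choosing $u=u_m-b$ gives (7) by (6), and $\varepsilon\asymp\varphi(u_m)=\Phi(m,\gamma)$.

Suppose instead that $u_m<b+1$. Then $\log m\le HI(b+1)\lesssim H$, so $\Phi(m,\gamma)\asymp(1+\log m)^{-1/d}$ in either case of Definition 3.1. Let $\eta=1/(4d+10)$, and take $\varepsilon=C(1+\log m)^{-1/d}$ with $C$ large. If $\varepsilon<1$, Lemma B.1 gives a net with $\log|\mathcal N|\le\eta(1+\log m)$. Since $h^{2d+4}\lesssim m^{1-2\eta}$, the left side of (7) is

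$$O\big(m^{1-\eta}(1+\log m)^{(2d+4)/d}\big).$$

This is at most $m$ once $m$ exceeds a constant. For smaller $m$, take $\varepsilon=1$. ∎

### B.2 Proof of Theorem 3.2(i)

Put $\beta=\gamma^\ell$ and $h=1/(1-\beta)$. The hypothesis on $m$ lets us apply Lemma B.3, with $C_0$ chosen below. If $\varepsilon\ge1$, any projection works because $W\le1$. Otherwise we use the construction of Appendix A.

**The projection exists.** Restrict $\mu$ and $b$ in the definition of $\mathcal G$ to $(\zeta/16)$-nets. This gives a subclass $\mathcal G_0$ that is $(\zeta/8)$-dense in the supremum norm. By Lemma B.1,

$$\log(8|\mathcal G_0|)\le|\mathcal N|\log(3/\varepsilon)+C\zeta^{-d}\le C|\mathcal N|\zeta^{-d}.$$

Given $\nu$, let $\nu_m$ be the empirical law of $m$ independent samples from it. Hoeffding's inequality gives

$$\Pr\Big(\max_{G\in\mathcal G_0}|\nu_m(G)-\nu(G)|>\zeta/4\Big)\le2|\mathcal G_0|e^{-m\zeta^2/8}.$$

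Condition (7) says that $m\zeta^2\ge C_0|\mathcal N|\zeta^{-d}$. For a large enough $C_0$, the probability is therefore at most $1/4$. Outside this event, the discrepancy over all of $\mathcal G$ is at most $\zeta/2$. Moving the atoms to the $(\zeta/2)$-net gives a model that satisfies (3).

**The error bound.** Let $f:\mathscr P(\mathcal X)\to[0,1]$ be 1-Lipschitz. Define $F\in\mathcal F$ by taking $v_z$ to be $f(z)$ rounded up to a multiple of $\varepsilon$. Then $F\ge f$ everywhere, and $F\le f+3\varepsilon$ on $\mathcal O$. Since $\daleth^\pi(x)$ is supported on $\mathcal O$,

$$(\daleth_k(x)-\daleth^\pi(x))(f)\le(\daleth_k(x)-\daleth^\pi(x))(F)+3\varepsilon.\tag{8}$$

Write $\mathcal S=(\mathcal T^\pi)^\ell$, extended linearly to signed kernels, and let $\xi_i=\daleth_i-\mathcal S\daleth_{i-1}$. Then

$$\daleth_k-\daleth^\pi=(\mathcal S^k\daleth_0-\daleth^\pi)+\sum_{j=0}^{k-1}\mathcal S^j\xi_{k-j}.$$

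By (2), the first term integrates $F$ to at most $\beta^k\overline W(\daleth_0,\daleth^\pi)$. By (1),

$$(\mathcal S^j\xi_i)(x)(F)=\mathbb E\int F\Big(\sum_{t<j\ell}a_t\delta_{X_t}+\beta^j\theta\Big)\,\xi_i(X_{j\ell})(d\theta).$$

For each trajectory, the integrand belongs to $\mathcal G$ and has oscillation at most $\beta^j$. The measure $\xi_i(X_{j\ell})$ is a difference of two probability measures that satisfy (3). The inner integral is therefore at most $\min(\zeta,\beta^j)$ in absolute value. Finally,

$$\sum_{j\ge0}\min(\zeta,\beta^j)\le\frac{\sqrt\zeta}{1-\sqrt\beta}\le2h\sqrt\zeta=2\varepsilon.$$

Take suprema over $f$ and $x$ in (8). Kantorovich duality gives $\overline W(\daleth_k,\daleth^\pi)\le\beta^k\overline W(\daleth_0,\daleth^\pi)+5\varepsilon$. ∎

### B.3 A Small-Ball Estimate

The next lemma matches Lemma B.2. Its difficulty is that an occupancy measure carries no time labels, and nearby visits can exchange mass cheaply. We show that these ambiguities contribute a factor of only $e^{O(n)}$.

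**Lemma B.4.** *Assume (A2), fix $x$ and $u\ge1$, and write $M=M^\pi(x)$. There is an event $E$ with $\Pr(E)\ge\frac12$ such that, for every $\theta\in\mathscr P(\mathcal X)$,*
$$\Pr\big(E\cap\{w(M,\theta)\le a_nns_0\}\big)\le\exp(-HI(u)+CHu).$$

*Proof.* **Step 1: isolating the visits.** For $1\le t\le n$, put

$$\Delta_t=\min\Big(s_0,\min_{0\le t'\le n,\ t'\ne t}\rho(X_t,X_{t'})\Big).$$

Apply (A2) at the later of $t$ and $t'$, and take a union bound over $t'$. This gives $\Pr(\Delta_t\le s_0e^{-y})\le Ke^{-dy}$ for $y>0$.

Let $j_t$ be the least integer such that $q_t:=2^{-j_t}s_0\le\Delta_t/8$. Then $3\le j_t\le4+\log_2(s_0/\Delta_t)$, so $\mathbb Ej_t\le C$. By Markov's inequality, the event

$$E=\Big\{\sum_{t=1}^nj_t\le C_1n\Big\}$$

has probability at least $\frac12$ for a suitable constant $C_1$.

For $j\ge0$, fix a $2^{-j}s_0$-net $Y_j$ with $|Y_j|\le An2^{jd}$. Let $z_t$ be the first nearest point to $X_t$ in $Y_{j_t}$, and define

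$$\chi_t(y)=\min\{1,(2-\rho(y,z_t)/q_t)_+\}.$$

This function is $q_t^{-1}$-Lipschitz, equals one at $X_t$, and is supported in $B(X_t,3q_t)$. It vanishes at every other $X_{t'}$ with $0\le t'\le n$. The supports are disjoint, because $\rho(X_t,X_{t'})\ge4(q_t+q_{t'})$ for distinct $t,t'\in\{1,\ldots,n\}$.

**Step 2: localizing the transport cost.** Fix $\theta$, and consider a trajectory in $E$ with $w(M,\theta)\le a_nns_0$. Put

$$\hat g_t=a_n^{-1}\theta(\chi_t),\qquad D_t=a_n^{-1}\int\chi_t(y)\rho(y,X_t)\,\theta(dy),$$

and use the test function

$$f(y)=\sum_{t=1}^n\chi_t(y)\big[q_t\,\mathrm{sign}(\hat g_t-g_t)+\rho(y,X_t)\big].$$

On the support of $\chi_t$, the bracket has absolute value at most $4q_t$. Each summand is therefore 5-Lipschitz. By disjointness, $f$ is 10-Lipschitz and $|f|\le s_0$. Using (4),

$$a_n\sum_{t=1}^n\big(q_t|\hat g_t-g_t|+D_t\big)=\theta(f)-M(f)+\sum_{t>n}a_tf(X_t)\le11a_nns_0.$$

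Define the integers $c_t=1+\lfloor(q_t|\hat g_t-g_t|+D_t)/s_0\rfloor$ and $\kappa_t=2^{j_t}c_t$. Then

$$\sum_tc_t\le12n,\qquad\sum_t\log\kappa_t\le Cn,\qquad|\hat g_t-g_t|\le\kappa_t,\qquad D_t\le\kappa_ts_0.\tag{9}$$

**Step 3: counting signatures.** Call $(j_t,z_t,c_t)$ the *label* of time $t$. The $n$ labels are distinct, since the supports in Step 1 are disjoint. Call their unordered set the *signature* of the trajectory. As $\theta$ is fixed, a label determines $q_t$, $\chi_t$, $\hat g_t$ and $\kappa_t$ without reference to $t$.

Give each possible label $(j,z,c)$, with $j\ge0$, $z\in Y_j$ and $c\ge1$, the weight $2^{-(d+1)j-c}$. These weights sum to at most $2An$. Summed over all sets of $n$ distinct labels, the products of weights total at most $(2An)^n/n!\le(2Ae)^n$.

By the definition of $E$ and (9), each signature that occurs has product weight at least $e^{-Cn}$. Hence at most $e^{Cn}$ signatures occur.

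**Step 4: the probability of one signature.** Fix a signature and one reference trajectory that produces it. Index the labels by their times $i=1,\ldots,n$ on that trajectory.

Any other trajectory with this signature carries label $i$ at a time $\sigma(i)$, for some permutation $\sigma$. Applying (9) to both trajectories gives

$$\sigma(i)\in T_i:=\{1\le t\le n:|g_t-g_i|\le2\kappa_i\},$$

$$X_{\sigma(i)}\in V_i:=\Big\{y\in B(z_i,q_i):a_n^{-1}\int\chi_i(y')\rho(y',y)\,\theta(dy')\le\kappa_is_0\Big\}.$$

We claim that

$$|T_i|\le24\kappa_i^2(1+H/g_i),\qquad\operatorname{diam}V_i\le4\kappa_is_0/g_i.\tag{10}$$

Recall that the values $\log g_t$ have spacing $1/H$. There are two cases.

- Suppose $g_i\ge4\kappa_i$. Then $|T_i|\le1+H\log\frac{g_i+2\kappa_i}{g_i-2\kappa_i}\le1+8H\kappa_i/g_i$. For $y_1,y_2\in V_i$, integrating the triangle inequality against $a_n^{-1}\chi_i\,d\theta$ gives $\hat g_i\,\rho(y_1,y_2)\le2\kappa_is_0$. Also $\hat g_i\ge g_i/2$.
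- Suppose $g_i<4\kappa_i$. Every $t\in T_i$ has $1\le g_t\le6\kappa_i$, so $|T_i|\le1+6H\kappa_i\le1+24\kappa_i^2H/g_i$. Also $\operatorname{diam}V_i\le2q_i\le s_0$.

Both cases give (10). By (A2), the probability of entering $V_i$ in one step, from any state, is at most $K(4\kappa_i)^d/(ng_i^d)$. For a fixed $\sigma$, the Markov property lets us multiply these bounds. There are at most $\prod_i|T_i|$ admissible permutations. The signature therefore has probability at most

$$\prod_{i=1}^nC\kappa_i^{d+2}\,\frac{1+H/g_i}{ng_i^d}\le\exp\Big(Cn-\sum_{i=1}^n\psi_i\Big).$$

Sum over signatures and apply (5). ∎

### B.4 Proof of Theorem 3.2(ii) and (iii)

**Part (ii).** Apply Lemma B.4 with $u=u_m+b$. By (6), a large enough constant $b$ gives

$$HI(u)-CHu\ge HI(u_m)+\log4\ge\log(4m).$$

Take a union bound over the support points of $\nu$. With probability at least $\frac14$, the measure $M^\pi(x)$ is farther than $a_nns_0$ from all of them. Every coupling therefore costs at least $a_nns_0/4\asymp\varphi(u_m)$.

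If $\log m<H$, then $u_m\le\max(1,\sqrt{2/d})$, so $\varphi(u_m)\asymp H^{-1/d}$. ∎

**Part (iii).** By part (ii), we may assume $\log m<H$. By hypothesis, there is a probability measure $\lambda$ with $\lambda(B(y,s))\le Ks^d$ for all $y$ and $s$. It has no atoms, so its support has no isolated points.

Put $N=\lceil8\log(2m)\rceil\le13H$ and $s=(2KN)^{-1/d}$. Fewer than $2N$ balls of radius $s$ cannot cover the support of $\lambda$. We can therefore choose points $y_{i,b}$ in the support, for $1\le i\le N$ and $b\in\{0,1\}$, at pairwise distances greater than $s$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. The greedy Gilbert–Varshamov construction then gives a set $\Omega$ of at least $2m$ words, at pairwise Hamming distances at least $N/4$.

Fix a state $x$. For $\omega\in\Omega$, choose $y_i^\omega$ within $s/4$ of $y_{i,\omega_i}$, with all these points distinct and different from $x$. From $x$, the chain jumps to $y_1^\omega$ for a uniformly random $\omega$. It then cycles through $y_1^\omega,\ldots,y_N^\omega$. All other states are absorbing.

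The resulting occupancy measure $M^\omega$ gives $y_i^\omega$ the mass

$$\frac{(1-\gamma)\gamma^i}{1-\gamma^N}\ge\frac{\gamma^N}N\ge\frac{e^{-13}}N.$$

For $\omega\ne\omega'$, at least $N/4$ points of cycle $\omega$ lie at distance at least $s/2$ from cycle $\omega'$. Testing against the distance to cycle $\omega'$ gives $w(M^\omega,M^{\omega'})\ge s':=e^{-13}s/8$.

Each support point of $\nu$ is at distance less than $s'/2$ from at most one $M^\omega$. Since $|\Omega|\ge2m$, we obtain $W(\nu,\daleth^\pi(x))\ge s'/4\asymp(1+\log m)^{-1/d}$. ∎

### B.5 Remaining Results

**Proof of Corollary 3.3.** Write $M=M^\pi(x)$ and $\Psi=\Psi^\pi(x)$. Theorem 3.2 supplies the lower bounds, and also the upper bound when $\log m\ge H$. It remains to show that $\mathbb E\,w(M,\Psi)\lesssim H^{-1/d}$.

For $t\le t'$ and a Borel set $S$,

$$\mathrm{Cov}(1_S(X_t),1_S(X_{t'}))\le\Pr(X_t\in S)\,\alpha_{t'-t}.$$

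Summing over the cells of any finite partition gives

$$\sum_S\mathrm{Var}\,M(S)\le2\tau\sum_ta_t^2\le2\tau/H.$$

Take the nets $Y_j$ from Lemma B.1. Let $Q_J$ map each state to a nearest point of $Y_J$. Let $Q_{j-1}$ be $Q_j$ followed by a nearest-point map to $Y_{j-1}$. For a 1-Lipschitz $f$, the difference $f\circ Q_j-f\circ Q_{j-1}$ is a function of $Q_j$ and is bounded by $2^{1-j}$. Telescoping, and applying Cauchy–Schwarz on the fibers of each $Q_j$, gives

$$\mathbb E\,w(M,\Psi)\le2^{1-J}+\sum_{j=1}^J2^{1-j}\sqrt{2\tau A2^{jd}/H}.$$

Since $d>2$, choosing $2^J\asymp H^{1/d}$ proves the claim. ∎

**Proof of Proposition 4.1.** Let $\daleth_0(x)=\delta_{\delta_x}$. By induction, $\theta_1^k(x),\ldots,\theta_m^k(x)$ are independent with law $((\mathcal T^\pi)^k\daleth_0)(x)$. By (2), they can be coupled with independent samples from $\daleth^\pi(x)$ at expected cost at most $\gamma^k$ each.

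Apply Lemma B.3 with $h=C_0=1$. The case $\varepsilon\ge1$ is trivial. Otherwise, move both these samples and their law to the net $\mathcal N$, at total cost at most $2\varepsilon$. On $\mathcal N$, the expected total variation error of the empirical law is at most $\sqrt{|\mathcal N|/m}\le\varepsilon$. The total is at most $\gamma^k+3\varepsilon$. ∎

**Proof of Proposition 4.2.** In the definition of $Z$, we may take $r:\mathcal X\to[0,1]$ and $f:[0,1]\to[0,1]$. The 1-Lipschitz functions from $[0,1]^d$ to $[0,1]$ have supremum-norm entropy $O(\eta^{-d})$ at scale $\eta$ (Kolmogorov and Tikhomirov, 1959). The same bound follows for the functions $\theta\mapsto f(\theta(r))$.

Symmetrization and the truncated Dudley entropy bound (von Luxburg and Bousquet, 2004) now show that the empirical law $\nu_m$ of any $\nu$ satisfies

$$\mathbb E\,Z(\nu_m,\nu)\lesssim\inf_{0<\eta\le1}\Big(\eta+m^{-1/2}\int_\eta^1t^{-d/2}\,dt\Big)\lesssim m^{-1/d}.$$

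Thus $Z(\nu_m,\nu)\le Cm^{-1/d}$ with probability at least $\frac12$. This event intersects the successful event of Appendix B.2, which has probability at least $\frac34$.

Refine the net of atoms so that its radius is also at most $m^{-1/d}$. We may then add the closed condition $Z(\Pi\nu,\nu)\le Cm^{-1/d}$ to (3). When $\varepsilon\ge1$, we impose only this condition.

For any constant $y_0$, the function $y\mapsto f(y_0+\gamma^\ell y)$ is $\gamma^\ell$-Lipschitz. By (1), $(\mathcal T^\pi)^\ell$ is therefore a $\gamma^\ell$-contraction in $\overline Z$, and

$$\overline Z(\daleth_{k+1},\daleth^\pi)\le\gamma^\ell\,\overline Z(\daleth_k,\daleth^\pi)+Cm^{-1/d}.$$

Iterating with $\gamma^\ell\le\frac12$ gives the upper bound.

For the lower bound, choose points $x,y_1,\ldots,y_{4m}$ at pairwise distances greater than $2s$, with $s\asymp m^{-1/d}$. Let $x$ jump to a uniformly random $y_j$, and make all other states absorbing. Given atoms $\theta_1,\ldots,\theta_m$, consider the 1-Lipschitz rewards

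$$r_b=\tfrac12\sum_{j=1}^{4m}b_j\,(s-\rho(\cdot,y_j))_+,\qquad b\in[-1,1]^{4m}.$$

The $m$ equations $\theta_i(r_b)=0$ define a nonempty polytope in this cube. At any vertex of the polytope, at least $3m$ coordinates of $b$ equal $\pm1$. For that reward, the model predicts a return of zero. The true normalized return has absolute value $\gamma s/2$ with probability at least $\frac34$. Hence the $Z$-error is at least $3\gamma s/8$. ∎

### B.6 Closed Forms of the Rate

Let $v\ge1$, and write $u=u_m$ and $L=\log H$. Then $u\asymp\sqrt v$. If $v$ is bounded, the second and third rows of the table are immediate; in the third row, $H$ is then bounded as well. We may thus assume that $v$ is large, so that $I(u)=v$.

In the second row, $u\le L$, and hence $v=\frac{d+1}2u^2+u\log u$. Completing the square gives

$$u=\sqrt{\frac{2v}{d+1}}-\frac{\log u}{d+1}+O(1).$$

Substituting this into $\varphi(u)$ gives the stated form.

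In the third row, $L^2\le\sqrt v$, so $u\ge L$ and $v=\frac d2u^2+uL-\frac12L^2+u\log u$. With $y=(L+\log u)/d$,

$$(u+y)^2=\frac{2v}d+\frac{L^2}d+y^2=\frac{2v}d+O(\sqrt v).$$

Therefore $\varphi(u)=ue^{-(u+y)}\asymp\sqrt v\,e^{-\sqrt{2v/d}}$. ∎
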